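\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{teor}{Theorem}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{Def}[teor]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\defi}{\equiv}
\newcommand{\be}{\beta}
\newcommand{\s}{\sigma}
\newcommand{\vare}{\varepsilon}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ty}{\mathsf{t}}
\newcommand{\co}{\mathsf{c}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ber}{Ber}

\begin{document}

\title[Replica symmetry at arbitrary connectivity]{Replica symmetry of the independent set problem at arbitrary connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{05C80, 82B44, 60K35}
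\keywords{random graphs, independent sets, hard-core model, replica symmetry, second moment method}

\begin{abstract}
We study the soft independent set problem of Kistler and Schmidt on the Erd\H{o}s--R\'enyi graph of mean degree $\gamma$, at inverse temperature $\be\in(0,\infty]$ and external field $h$. If $h(1-e^{-\be})<1+3e^{-2\be}$, we prove for \emph{every} $\gamma$ that the cavity equation has a unique solution, that the free energy is given by the replica symmetric formula, and that finitely many spins decouple. No rate of convergence is obtained. The result covers the hard-core model at all fugacities below $e$, and so gives the exponential growth rate of the number of independent sets at every mean degree. We also locate the first failure of replica symmetry for fixed $\be$ and $\gamma\to\infty$: it occurs at $h\sim\frac{e^\be-1+\be}{e^\be-1-\be}\log\gamma$.
\end{abstract}

\maketitle
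\tableofcontents

\section{Introduction}

The independent set problem (ISP) has a natural counting version. {\it In how many ways can one occupy vertices of a large graph without occupying two neighbors?} We address this question, and its weighted and soft variants, for the Erd\H{o}s--R\'enyi graph $\mathbf G_{N,\gamma/N}$ with $\gamma>0$ fixed and $N\to\infty$.

Let $\be\in(0,\infty]$ and $h\in\R$. Throughout,
\[
b\defi e^{-\be},\qquad \theta\defi 1-b,\qquad \bar x\defi e^h/(1+e^h).
\]
A configuration $\s\in\Sigma_N\defi\{0,1\}^N$ with $|\s|$ occupied sites has weight
\[
W(\s)\defi e^{h|\s|}\prod_{\text{edges }ij}(1-\theta\s_i\s_j),
\]
so that each edge with two occupied endpoints costs a factor $e^{-\be}$. The {\it partition function}, the {\it Gibbs measure} and the {\it free energy} are
\[
Z_N\defi\sum_{\s\in\Sigma_N}W(\s),\qquad \mathcal G(\s)\defi \frac{W(\s)}{Z_N},\qquad f_N\defi\frac1N\E\log Z_N .
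\]
Gibbs averages over any number of replicas are written $\langle\cdot\rangle$. For $\be=\infty$ this is the hard-core model at fugacity $e^h$. If moreover $h=0$, then $Z_N$ counts independent sets.

Kistler and Schmidt \cite{KS} analysed this model by Talagrand's cavity method \cite{Tal}. They proved the replica symmetric formula for the free energy, and the decoupling of $k$ spins at rate $k^3/N$, under the condition
\begin{equation}\label{KScond}
7(\gamma+\gamma^3)(e^{2\be}-1)\exp\big(\gamma(e^{2\be}-1)\big)<1 .
\end{equation}
Biswas, Chen and Sen \cite{BCS} treat general diluted models when either $\be\gamma$ is small or $\gamma\le1$. For the hard-core model the formula is known from correlation decay on trees \cite{BG,DMS}, which on $\mathbf G_{N,\gamma/N}$ holds up to fugacity about $e/\gamma$ \cite{SSSY}. Beyond that range, Schiller \cite{Sch} proves rapid mixing up to fugacity of order $\gamma^{-1/2}$ for large $\gamma$. At fixed $(\be,h)$, all these conditions fail once $\gamma$ is large. The M\'ezard--Parisi formula, recently proved for classes of diluted models \cite{OAI,Pan}, has no such restriction, but it does not say when the replica symmetric value is the optimal one.

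More is known when all vertices have the same limiting marginal, as for the Potts antiferromagnet \cite{CKPZ} or the hard-core model on random \emph{regular} graphs \cite{BST,CWZ}. In the latter case Chen, Wang and Zhang \cite{CWZ} confirm the threshold predicted in \cite{BKZZ}. In our setting the marginals fluctuate with the local geometry of the graph, and the annealed free energy is not the right candidate.

We prove replica symmetry in an explicit range of $(\be,h)$ with no condition on $\gamma$. For each fixed $\be$ we also determine, to leading order as $\gamma\to\infty$, the field at which replica symmetry first fails. To our knowledge both results are new.

The framework is the second moment method conditioned on local neighborhoods, as in Bapst and Coja-Oghlan \cite{BC} and Backhausz, Bordenave and Szegedy \cite{BBS}; see also \cite{BoCa}. It leads to an optimization over all self-couplings of a process on a random tree. Our main contribution is to solve this problem edge by edge, through an entropy inequality.

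\section{Main results}

\subsection{The phase of replica symmetry}

Let $\mathcal M$ be the set of probability measures on $[0,\bar x]$, and set
\[
\Phi(x_1,\dots,x_d)\defi\frac{e^h\prod_{i\le d}(1-\theta x_i)}{1+e^h\prod_{i\le d}(1-\theta x_i)} .
\]
For $\nu\in\mathcal M$, let $X,X_1,X_2,\dots$ be independent with law $\nu$, and let $d$ be an independent Poisson$(\gamma)$ variable. The operator $T=T_{\be,h,\gamma}$ maps $\nu$ to the law of $\Phi(X_1,\dots,X_d)$. It is weakly continuous, so it has a fixpoint by Schauder's theorem. The replica symmetric functional is
\begin{equation}\label{RSdef}
\RS(\nu)\defi\E\log(1+A)-\frac\gamma2\E\log(1-\theta X_1X_2),\qquad A\defi e^h\prod_{i\le d}(1-\theta X_i).
\end{equation}
(The second term is printed with a plus sign in \cite[Theorem 3]{KS}. The proof given there yields the minus sign.)

\begin{Def}\label{defRS}
The point $(\be,h,\gamma)$ is \emph{replica symmetric} if $T$ has a fixpoint $\nu$ such that
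\begin{itemize}
\item[i)] $f_N\to\RS(\nu)$, and $N^{-1}\log Z_N\to\RS(\nu)$ in probability;
\item[ii)] for every $k$, the marginal of $\mathcal G$ on $(\s_1,\dots,\s_k)$ converges in law to the random product measure $\Ber(X_1)\otimes\dots\otimes\Ber(X_k)$.
\end{itemize}
\end{Def}

These are the conclusions of Theorems 3 and 2 of \cite{KS}, except that no rate is required in ii).

\begin{teor}\label{main1}
Let $\be\in(0,\infty]$ and
\begin{equation}\label{strip}
h<h_0(\be)\defi\frac{1+3e^{-2\be}}{1-e^{-\be}} .
\end{equation}
Then, for every $\gamma>0$, the operator $T$ has a unique fixpoint and $(\be,h,\gamma)$ is replica symmetric. The same conclusions hold for every $h\in\R$ if $4\gamma\theta^2<1$.
\end{teor}

The last sentence ensures that the theorem contains the whole region \eqref{KScond}. Note that $h_0(\be)\ge1$ for all $\be$, and $h_0(\be)\sim4/\be$ as $\be\to0$. The case $\be=\infty$, $h=0$ answers the opening question: for every $\gamma>0$, in probability,
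\[
\frac1N\log\#\{\text{independent sets of }\mathbf G_{N,\gamma/N}\}\to-\E\log(1-X)-\frac\gamma2\E\log(1-X_1X_2),
\]
where the law of $X$ is the unique solution of $X/(1-X)\overset{(d)}{=}\prod_{i\le d}(1-X_i)$.

\subsection{The onset of broken replica symmetry}

Set
\[
\iota\defi1-b+b\log b,\qquad c_\be\defi\frac{2\theta}{\iota}-1=\frac{e^\be-1+\be}{e^\be-1-\be},
\]
with $\iota=c_\infty=1$ for $\be=\infty$. Let $h_c(\be,\gamma)$ be the infimum of the fields $h$ for which $(\be,h,\gamma)$ is not replica symmetric.

\begin{teor}\label{main2}
Fix $\be\in(0,\infty]$ and $c>0$. The following holds for all $\gamma\ge\gamma_0(\be,c)$.
\begin{itemize}
\item[i)] If $c<c_\be$, then $(\be,h,\gamma)$ is replica symmetric for all $h\le c\log\gamma$.
\item[ii)] If $0<4(1+c)(c-c_\be)<1$ and $h=c\log\gamma$, then $\limsup_Nf_N<\RS(\nu)$ for every fixpoint $\nu$.
\end{itemize}
In particular, $h_c(\be,\gamma)/\log\gamma\to c_\be$ as $\gamma\to\infty$.
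\end{teor}

Uniqueness of the fixpoint is not asserted in i). Part ii) concerns only a window above the threshold, which is enough to determine $h_c$.

\subsection{Stable fixpoints}

The positive results come from a single criterion on the tree. We use three facts on a Poisson process $\Pi$ of intensity $m$, see \cite{LP}: Mecke's formula; the Poincar\'e inequality $\Var F\le\E\int(F(\Pi+\delta_x)-F(\Pi))^2m(dx)$; and Harris' inequality, by which an increasing and a decreasing functional of $\Pi$ are negatively correlated.

Fix a fixpoint $\nu$, and let $\TT$ be the Poisson$(\gamma)$ Galton--Watson tree with root $o$. By Kolmogorov's theorem there are {\it messages} $x_{u\to v}\in(0,\bar x]$ on the edges pointing to the root such that
\begin{equation}\label{BP}
x_{u\to v}=\Phi\big((x_{w\to u})_{w\sim u,\,w\ne v}\big),
\end{equation}
and such that, given the first $n$ generations, the messages leaving generation $n$ are independent with law $\nu$. The messages pointing away from the root are then defined by \eqref{BP}. Put $p_u\defi\Phi((x_{w\to u})_{w\sim u})$, so that $p_o$ has law $\nu$. For an edge with messages $x=x_{u\to v}$ and $y=x_{v\to u}$, put
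\begin{equation}\label{mu}
\mu_{uv}(\s,\s')\defi\frac{x^\s(1-x)^{1-\s}\,y^{\s'}(1-y)^{1-\s'}\,(1-\theta\s\s')}{1-\theta xy}.
\end{equation}
The means of this law are $p_u=x(1-\theta y)/(1-\theta xy)\le x$ and $p_v$. Its squared correlation coefficient is
\begin{equation}\label{rho}
\rho_{uv}^2=\frac{\theta^2x(1-x)y(1-y)}{(1-\theta x)(1-\theta y)} .
\end{equation}
The $\mu_{uv}$ are the edge marginals of a Markov chain on $\TT$, whose covariances we denote by $\Cov_\TT$. On a finite subtree this chain is the Gibbs measure with an extra factor $1-\theta x_{w\to u}\s_u$ for each edge $uw$ leaving the subtree.

Mecke's formula gives, for nonnegative functions $F$ of the tree with its messages and two marked vertices,
\begin{equation}\label{spine}
\E\sum_{|w|=n}F(\TT,o,w)=\gamma^n\,\E F(\TT^{(n)},v_0,v_n).
\end{equation}
Here $\TT^{(n)}$ is a path $v_0,\dots,v_n$ whose vertices are the roots of independent copies of $\TT$. The copies keep their root-directed messages, and all other messages are computed by \eqref{BP}. This law is invariant under reversal of the path. For $n=1$ we call it the {\it edge law}, and we write $\E_1$ for its expectation and $(u,v)$ for $(v_0,v_1)$.

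Write $\HH$ for entropy, $\HH(p)$ for the entropy of $\Ber(p)$, and $I(\cdot\,;\cdot)$ for mutual information. For a law $\mu$ on a product of two finite sets, $I(\mu)$ is the mutual information of its two coordinates. A {\it self-coupling} of a law $\mu$ on $\{0,1\}^2$ is a joint law of two pairs $(\s,\s')$ and $(\tau,\tau')$, each of law $\mu$. For a self-coupling we set
\[
I\defi I(\s;\tau),\qquad I'\defi I(\s';\tau'),\qquad \Delta\defi2I(\mu)-I\big((\s,\tau);(\s',\tau')\big).
\]
In the second moment, $I$ and $I'$ are the cost of correlating two replicas at the endpoints of an edge, and $\Delta$ is the gain on that edge. We call $(a,a')\in[0,\infty)^2$ {\it admissible} for $\mu$ if $\Delta\le aI+a'I'$ for all self-couplings.

\begin{Def}
The fixpoint $\nu$ is \emph{stable} if:
\begin{itemize}
\item[(S1)] $\E\sum_{|w|=n}\Cov_\TT(\s_o,\s_w)^2\to0$ as $n\to\infty$.
\item[(S2)] There are weights $a_{uv}\ge0$, given by an isomorphism invariant measurable function of the tree, its messages and the directed edge $(u,v)$, such that almost surely $(a_{uv},a_{vu})$ is admissible for $\mu_{uv}$ on every edge, and $\sum_{v\sim u}a_{uv}<1$ at every vertex.
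\end{itemize}
\end{Def}

\begin{prop}\label{criterion}
A stable fixpoint satisfies i) and ii) of Definition \ref{defRS}.
\end{prop}

\begin{prop}\label{stability}
\begin{itemize}
\item[i)] Under either hypothesis of Theorem \ref{main1}, every fixpoint is stable.
\item[ii)] Fix $\be$ and $0<c<c_\be$. For $\gamma$ large and all $0\le h\le c\log\gamma$, there is a stable fixpoint of mean $(1+o(1))(h+\log\gamma)/(\theta\gamma)$, where $o(1)$ refers to $\gamma\to\infty$.
\end{itemize}
\end{prop}

These propositions imply Theorem \ref{main1}. Uniqueness follows because every fixpoint is then the limiting law of $\langle\s_1\rangle$. They also imply Theorem \ref{main2}-i), negative fields being covered by Theorem \ref{main1}.

The two halves of Proposition \ref{criterion} are proved in Sections \ref{secfree} and \ref{secdec}, and Proposition \ref{stability} in Section \ref{secT}. Theorem \ref{main2}-ii) is proved in Section \ref{secbreak}. Two entropy estimates are deferred to the Appendix.

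\section{The free energy}\label{secfree}

It is convenient to work with the multigraph $G$ which has a Poisson$(\gamma N/2)$ number of directed edges, with independent uniform tails and heads. Directions play no role in $W$. Since $\langle\s_i\rangle\le\bar x$, adding an edge multiplies $Z_N$ by a factor in $[1-\bar x,1]$. Azuma's inequality and the Poisson tail bound therefore give, for $\delta>0$ and large $N$,
\begin{equation}\label{conc}
\PP\big(|N^{-1}\log Z_N-f_N|>\delta\big)\le e^{-c_1(\delta)N},\qquad c_1(\delta)>0 .
\end{equation}
The graphs $G$ and $\mathbf G_{N,\gamma/N}$ can be coupled to differ in $O(1)$ edges on average, so their free energies differ by $O(1/N)$. Moreover, $G$ is simple with probability bounded away from zero. Conditioned on this event it is $\mathbf G_{N,\gamma/(N+\gamma)}$, which is at vanishing total variation distance from $\mathbf G_{N,\gamma/N}$. Hence convergence in probability transfers from $G$ to $\mathbf G_{N,\gamma/N}$.

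\subsection{The upper bound}

We recall the interpolation of Franz--Leone \cite{FL} and Panchenko--Talagrand \cite{PT}. Let $\nu\in\mathcal M$. Give the edges independent uniform arrival times in $[0,1]$, and let $G_t$ consist of those present at time $t$. Multiply the weights on $G_t$ by a Poisson$((1-t)\gamma N)$ number of independent {\it cavity factors} $1-\theta X\s_i$, with $X\sim\nu$ and $i$ uniform. Let $\varphi(t)$ be the resulting free energy. Then $\varphi(1)=f_N$ and $\varphi(0)=\E\log(1+A)$. Differentiating the Poisson weights gives, with $i,j$ independent and uniform,
\[
\varphi'(t)=\frac\gamma2\E\log\big(1-\theta\langle\s_i\s_j\rangle_t\big)-\gamma\E\log\big(1-\theta X\langle\s_i\rangle_t\big).
\]
Put $R_n\defi N^{-1}\sum_i\s_i^1\cdots\s_i^n$ and $q_n\defi\E X^n$. Expanding the logarithms and completing the square, we get
\begin{equation}\label{interp}
\varphi'(t)=-\frac\gamma2\E\log(1-\theta X_1X_2)-Q(t),\qquad Q(t)\defi\frac\gamma2\sum_{n\ge1}\frac{\theta^n}n\E\big\langle(R_n-q_n)^2\big\rangle_t .
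\end{equation}
The series converge even for $\theta=1$, because the magnetizations are bounded away from one. Thus
\begin{equation}\label{upper}
f_N=\RS(\nu)-\int_0^1Q(t)\,dt\le\RS(\nu).
\end{equation}

\subsection{Conditioning on the local structure}

For the rest of this section $\nu$ is a stable fixpoint. We first check that it is endogenous in the sense of \cite{AB}.

\begin{lem}\label{endo}
The messages, and hence the weights $a_{uv}$, are almost surely functions of the tree alone.
\end{lem}

\begin{proof}
Given the first $n$ generations $\TT_n$, the messages which the vertices of generation $n$ receive from their children form independent Poisson processes of intensity $\gamma\nu$. Adding a point $x$ at such a vertex $w$ changes $p_o$ by $-\theta x\Cov_\TT(\s_o,\s_w)/(1-\theta xp_w)$. By the Poincar\'e inequality and (S1),
\[
\E\Var(p_o\mid\TT_n)\le\gamma(1-\bar x)^{-2}\,\E\sum_{|w|=n}\Cov_\TT(\s_o,\s_w)^2\to0 .
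\]
So $p_o$ is a function of $\TT$. The same applies to each root-directed message, and these determine the others.
\end{proof}

Fix an integer $\ell\ge1$. On any multigraph define $\chi_0\defi0$, and let $\chi_{k+1}(v)\defi*$ if $\deg v>\ell$. Otherwise let $\chi_{k+1}(v)$ be the pair formed by $\chi_k(v)$ and the multiset of the $\chi_k(u)$, $u\sim v$. We use the following terms.
\begin{itemize}
\item The {\it color} of $v$ is $\chi(v)\defi\chi_\ell(v)$.
\item The {\it type} $\ty$ of a directed edge is the pair of colors of its tail and head. It is {\it proper} if neither color is $*$. The number of edges of type $\ty$ is $n_\ty$.
\item The {\it class} $K$ of a vertex records its color and its numbers of outgoing and incoming edges of each type, except that all vertices of color $*$ form one class.
\end{itemize}
There are finitely many colors, types and classes. Since $G$ converges locally to $\TT$, with edges directed at random, $|K|/N$ converges in probability to $\PP(o\in K)$. Likewise $n_\ty/N$ converges to $\gamma/2$ times the probability of $\ty$ under the edge law.

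Let $\mathcal F$ be generated by the colors, the types of all edges, and the numbers of outgoing and incoming edges of each type at each vertex. Permuting the tails, or the heads, among the edges of one type preserves the multiset of colors around each vertex. By induction on $k\le \ell$ it preserves $\chi_k$. Therefore, given $\mathcal F$, the graph is obtained by matching the tails and the heads of each type through independent uniform bijections.

Define
\begin{gather*}
\bar p_\co\defi\E[p_o\mid\chi(o)=\co],\qquad \bar\mu_\ty\defi\E_1[\mu_{uv}\mid(\chi(u),\chi(v))=\ty],\\
\bar a_\ty\defi\E_1[a_{uv}\mid(\chi(u),\chi(v))=\ty].
\end{gather*}
For vertices of $G$ we abbreviate $\bar p_i\defi\bar p_{\chi(i)}$ and $\bar a_{ij}\defi\bar a_{(\chi(i),\chi(j))}$. For fixed $n$, with probability tending to one as $\ell\to\infty$, the color of a vertex of the tree determines its ball of radius $n$. The balls around the two ends of an edge determine the neighborhood of that edge, by induction on the radius. By Lemma \ref{endo}, the three conditional expectations therefore converge in $L^1$ to $p_o$, $\mu_{uv}$ and $a_{uv}$ as $\ell\to\infty$.

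Let $\hat\mu_\ty(\s)$ be the empirical law of $(\s_i,\s_j)$ over the edges $(i,j)$ of type $\ty$. For $\vare>0$, the set $\mathcal T$ of {\it typical} configurations is defined by
\[
\sum_K\Big|\sum_{i\in K}(\s_i-\bar p_i)\Big|+\sum_{\ty\text{ proper}}n_\ty\,\|\hat\mu_\ty(\s)-\bar\mu_\ty\|_1\le\vare N .
\]
In the rest of this section, $o(1)$ denotes an error bounded by an $\mathcal F$-measurable quantity which tends to zero in probability when first $N\to\infty$, then $\ell\to\infty$, and then $\vare\to0$. Accordingly $o(N)=N\,o(1)$. For instance, there are $o(N)$ improper edges.

\subsection{The two moments}

Put
\[
s\defi\E\HH(p_o)-\frac\gamma2\E_1I(\mu_{uv}),\qquad R(\s,\tau)\defi\frac1N\sum_i(\s_i-\bar p_i)(\tau_i-\bar p_i).
\]

\begin{lem}\label{moments}
We have
\[
\E\big[|\mathcal T|\,\big|\,\mathcal F\big]\ge e^{N(s-o(1))},\qquad\E\big[|\mathcal T|^2\,\big|\,\mathcal F\big]\le e^{N(2s+o(1))}.
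\]
Moreover, for each $\delta>0$ there is $c_2(\delta)>0$, not depending on $\ell$ or $\vare$, such that
\begin{equation}\label{pairs}
\E\big[\#\{(\s,\tau)\in\mathcal T^2:|R(\s,\tau)|\ge\delta\}\,\big|\,\mathcal F\big]\le e^{N(2s-c_2(\delta)+o(1))}.
\end{equation}
\end{lem}

\begin{proof}
Match two sets of size $n$, labelled from fixed finite alphabets, by a uniform bijection. Let $\omega$ be a joint law with the right marginals and with $n\omega$ integer valued. By Stirling's formula, the matched labels have empirical law $\omega$ with probability
\begin{equation}\label{stirling}
\exp\big(-nI(\omega)+O(\log(n+1))\big).
\end{equation}

{\it First moment.} Consider the configurations with exactly $\lfloor\bar p_\co|K|\rfloor$ occupied sites in each class $K$, where $\co$ is the color of $K$. There are $\exp(N\E\HH(p_o)+o(N))$ of them. For a proper type $\ty=(\co,\co')$ they occupy $n_\ty\bar p_\co+O_\ell(1)$ tails and $n_\ty\bar p_{\co'}+O_\ell(1)$ heads. The means of $\bar\mu_\ty$ differ from $\bar p_\co,\bar p_{\co'}$ by amounts whose average over the edges vanishes as $N\to\infty$ and then $\ell\to\infty$. Hence there are attainable empirical laws with $\sum n_\ty\|\hat\mu_\ty-\bar\mu_\ty\|_1\le\vare N/2$. By \eqref{stirling} they occur with probability $\exp(-\frac{\gamma N}2\E_1I(\mu_{uv})+o(N))$. This proves the first bound.

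{\it Second moment.} For a pair $(\s,\tau)$, let $\pi_i$ be the empirical law of $(\s_j,\tau_j)$ over the vertices $j$ in the class of $i$. For a proper edge $e$, let $\omega_e$ be the empirical law of $((\s_i,\tau_i),(\s_j,\tau_j))$ over the edges $(i,j)$ of the same type as $e$. Its tail marginal $\omega_e^-$ is the average of $\pi_i$ over these edges, and its head marginal $\omega_e^+$ is the average of $\pi_j$. These statistics take polynomially many values. By \eqref{stirling}, the conditional expected number of pairs with given statistics is at most $e^{\Xi+o(N)}$, where
\[
\Xi\defi\sum_i\HH(\pi_i)-\sum_{e\text{ proper}}I(\omega_e).
\]

Fix the statistics of a pair in $\mathcal T^2$, and write $\bar\mu_e$ for $\bar\mu_\ty$ if $e$ has type $\ty$. Couple a uniformly chosen edge $e=(i,j)$ with the edge law so that the types agree with probability $1-o(1)$. Then $\bar p_i,\bar p_j,\bar\mu_e,\bar a_{ij},\bar a_{ji}$ are within $o(1)$, in mean, of $p_u,p_v,\mu_{uv},a_{uv},a_{vu}$. By typicality, both replica marginals of $\omega_e$ are within $o(1)$ of $\mu_{uv}$. Correcting each replica through an optimal coupling changes $\omega_e$ by $o(1)$ and turns it into a self-coupling of $\mu_{uv}$, to which (S2) applies. The weights are at most one, and entropy is bounded and uniformly continuous. Summing over proper edges, we obtain
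\begin{multline*}
\sum_e\big(2I(\bar\mu_e)-I(\omega_e)\big)\\
\le\sum_{e=(i,j)}\Big[\bar a_{ij}\big(2\HH(\bar p_i)-\HH(\omega_e^-)\big)+\bar a_{ji}\big(2\HH(\bar p_j)-\HH(\omega_e^+)\big)\Big]+o(N).
\end{multline*}
Let $D_i\defi2\HH(\bar p_i)-\HH(\pi_i)$. By concavity of entropy within each type, the right side is at most $\sum_e(\bar a_{ij}D_i+\bar a_{ji}D_j)+o(N)$. Consequently
\[
\Xi\le2Ns-\sum_ig_iD_i+o(N),\qquad g_i\defi1-\sum_{j\sim i}\bar a_{ij}.
\]

By \eqref{spine}, the empirical law of the $g_i$ is within $o(1)$, in Monge--Kantorovich distance, of the law of $g\defi1-\sum_{v\sim o}a_{ov}$. By (S2), $g>0$ almost surely. Typicality gives $\sum_i|D_i-I(\pi_i)|=o(N)$. Pinsker's inequality gives $I(\pi_i)\ge C_i^2$, where $C_i\in[-\frac14,\frac14]$ is the covariance of $\pi_i$. Thus
\[
\Xi\le2Ns-\sum_i\max(g_i,0)\,C_i^2+o(N),
\]
which proves the second bound.

Finally, $R=N^{-1}\sum_iC_i+o(1)$ on $\mathcal T^2$. Choose $g_*>0$ with $\PP(g\le g_*)<\delta$. If $|R|\ge\delta$, then $\sum_{i:g_i>g_*}|C_i|\ge(\delta/2-o(1))N$. The Cauchy--Schwarz inequality now yields \eqref{pairs} with $c_2=g_*\delta^2/4$.
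\end{proof}

\subsection{The lower bound}

From the definition of $p_o$ and from \eqref{mu},
\begin{align*}
\HH(p_o)+hp_o&=-\log(1-p_o)-p_o\sum_{v\sim o}\log(1-\theta x_{v\to o}),\\
I(\mu_{uv})+\be\mu_{uv}(1,1)&=\log(1-\theta xy)-p_u\log(1-\theta y)-p_v\log(1-\theta x),
\end{align*}
with $\infty\cdot0=0$. Taking expectations and using \eqref{spine}, we find
\[
\RS(\nu)-s=h\,\E p_o-\frac{\gamma}2\,\E_1[\be\mu_{uv}(1,1)].
\]
For $\be<\infty$ it follows that $\log W(\s)=N(\RS(\nu)-s+o(1))$ on $\mathcal T$. Therefore
\begin{equation}\label{weights}
\max_{\s\in\mathcal T}W(\s)\le e^{N(\RS(\nu)-s+o(1))},\qquad Z_N\ge|\mathcal T|\,e^{N(\RS(\nu)-s-o(1))}.
\end{equation}
Both bounds persist for $\be=\infty$. The first is clear. For the second, note that a typical configuration has $o(N)$ doubly occupied edges. Vacating one endpoint of each produces an independent set, and this map is at most $e^{o(N)}$-to-one.

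We conclude by combining the second moment with concentration, an idea of Frieze \cite{Fri}. By Lemma \ref{moments} and the Paley--Zygmund inequality, $|\mathcal T|\ge e^{N(s-o(1))}$ with conditional probability at least $e^{-o(N)}$. Given $\delta>0$, we may thus fix $\vare$ and $\ell$ such that, for large $N$,
\[
\PP\big(N^{-1}\log Z_N\ge\RS(\nu)-\delta\big)>e^{-c_1(\delta)N}.
\]
By \eqref{conc}, $f_N\ge\RS(\nu)-2\delta$. Together with \eqref{upper} and \eqref{conc}, this proves Definition \ref{defRS}-i) for stable fixpoints. \hfill$\square$

\section{The $T$-operator, and stability of the fixpoints}\label{secT}

Here we prove Proposition \ref{stability}. Say that $\mu$ has {\it strength at most $\zeta$} if $\Delta\le2\zeta\sqrt{II'}$ for all its self-couplings. For $p\in(0,1)$ set
\[
J(p)\defi\frac t{\sinh t},\qquad t=\log\frac{1-p}p,
\]
extended by continuity at $t=0$. Then $4p(1-p)\le J(p)\le1$. The next two lemmas are proved in the Appendix.

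\begin{lem}\label{edge}
Let $\mu$ be a law on $\{0,1\}^2$ with means $p,p'\in(0,1)$ and correlation coefficient $\rho$.
\begin{itemize}
\item[i)] It has strength at most $\rho^2/\sqrt{J(p)J(p')}$.
\item[ii)] If it has strength at most $\zeta$, then $(a,a')\in[0,1)^2$ is admissible as soon as
\[
aa'\ge\zeta^2\qquad\text{or}\qquad\frac{aa'}{(1-a)(1-a')}\ge\min(1,4\zeta^2).
\]
\end{itemize}
\end{lem}

\begin{lem}\label{sparse}
Fix $\be$. If $0<x,y\le x_0$, the law \eqref{mu} has strength at most
\[
(1+o(1))\,\frac{\iota\,x_0}{2\log(1/x_0)}\qquad(x_0\to0).
\]
\end{lem}

\subsection{Arbitrary connectivity}

Assume \eqref{strip}, and let $\nu$ be any fixpoint. A vertex which receives many large messages is rarely occupied, and is then only weakly correlated with each neighbor. The following estimate shows that this effect compensates for any degree.

With $x=x_{u\to v}$ and $y=x_{v\to u}$, define
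\[
a_{uv}\defi\frac{\rho_{uv}^2}{J(p_u)}\cdot\frac{1-\theta y}{1-\theta x}.
\]
Let $t\defi\log((1-p_u)/p_u)$ and $B\defi x/(1-x)$. Then $e^{-t}=B(1-\theta y)$, so $B(1-y)\le e^{-t}\le B$. By \eqref{rho},
\[
J(p_u)\,a_{uv}=\frac{\theta^2y(1-y)B}{(1+bB)^2}\le\theta y\cdot\frac{\theta e^{-t}}{(1+be^{-t})^2}.
\]
Furthermore $\sum_{v\sim u}\theta x_{v\to u}\le-\sum_{v\sim u}\log(1-\theta x_{v\to u})=h+t$. Hence
\[
\sum_{v\sim u}a_{uv}\le\frac{h+t}{\Gamma(t)},\qquad\Gamma(t)\defi\frac{te^t(1+be^{-t})^2}{\theta\sinh t}.
\]
Expanding the square gives
\[
\Gamma(t)-t=\theta\,t\coth t+bt+\frac{2b}\theta\,t\coth\frac t2 .
\]
Since $t\coth t\ge1$ and $t\coth(t/2)\ge\max(2,|t|)$, we obtain
\[
\Gamma(t)-t\ge\theta+2\Big(\frac{2b}\theta-b\Big)=\frac{1+3b^2}\theta=h_0(\be)>h .
\]
So the continuous function $(h+t)/\Gamma(t)$ is smaller than one on $[-h,\infty)$. It tends to $\theta/2$ at infinity, so its supremum $a_*$ is smaller than one. As $a_{uv}a_{vu}=\rho_{uv}^4/(J(p_u)J(p_v))$, Lemma \ref{edge} gives (S2).

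Correlation coefficients of a binary Markov chain multiply along paths. Also $\rho_{uv}^2\le\sqrt{a_{uv}a_{vu}}$. For a path $o=v_0,\dots,v_n=w$ we therefore have
\[
\Cov_\TT(\s_o,\s_w)^2\le\frac12\prod_{i=1}^na_{v_{i-1}v_i}+\frac12\prod_{i=1}^na_{v_iv_{i-1}} .
\]
The sum of the first product over $|w|=n$ is at most $a_*^n$. By \eqref{spine} and path reversal, the sum of the second has the same expectation as that of the first. This proves (S1).

\subsection{Weights from a recursion}

The remaining cases share one construction. For (S1), observe that the conditional means of $\s_v$ given $\s_u=0$ and $\s_u=1$ differ by $\theta y(1-y)/(1-\theta y)\le\theta y$. In $\TT^{(n)}$, the message $x_{v_i\to v_{i-1}}$ is at most the value $p_o$ of the copy attached at $v_i$. These values are independent with law $\nu$. By \eqref{spine},
\begin{equation}\label{S1bound}
\E\sum_{|w|=n}\Cov_\TT(\s_o,\s_w)^2\le(\gamma\theta^2\E X^2)^n .
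\end{equation}

For (S2), let $\lambda(x,z)>0$ be bounded, measurable, and nondecreasing and left-continuous in $z$. Consider the system
\begin{equation}\label{zrec}
z_{u\to v}=1+\sum_{w\sim u,\,w\ne v}\lambda_{w\to u}z_{w\to u},\qquad\lambda_{w\to u}\defi\lambda(x_{w\to u},z_{w\to u}).
\end{equation}
Its iterates, started from the constant $1$, increase to a solution. If the iterates on a root-directed edge have bounded means, this solution is finite on such edges, and then by \eqref{zrec} on all edges. In that case put
\[
a_{uv}\defi\frac{\lambda_{v\to u}z_{v\to u}}{1+\sum_{w\sim u}\lambda_{w\to u}z_{w\to u}} .
\]
These weights satisfy
\begin{equation}\label{ratio}
\sum_{v\sim u}a_{uv}<1,\qquad\frac{a_{uv}a_{vu}}{(1-a_{uv})(1-a_{vu})}=\lambda_{u\to v}\lambda_{v\to u}.
\end{equation}

Suppose that $4\gamma\theta^2<1$. Then (S1) follows from \eqref{S1bound}. Take $\lambda=4\theta^2$, so that the iterates have mean at most $(1-4\gamma\theta^2)^{-1}$. If $\theta\ge1/2$, the ratio in \eqref{ratio} is at least one. If $\theta<1/2$, Lemma \ref{edge}-i) and $J(p)\ge4p(1-p)$ bound the strength of $\mu_{uv}$ by
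\[
\frac{\theta^2\sqrt{x(1-x)y(1-y)}\,(1-\theta xy)^2}{4\,((1-\theta x)(1-\theta y))^{3/2}}\le\frac{\theta^2}{16b^3}\le\frac{\theta^2}2 .
\]
In both cases Lemma \ref{edge}-ii) gives (S2). This completes the proof of Proposition \ref{stability}-i).

\subsection{Large connectivity}

Fix $\be$ and $c>0$, and put $L\defi\log\gamma$. In this subsection asymptotics refer to $\gamma\to\infty$, uniformly in $0\le h\le cL$. We will use that, for a positive random variable $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big(\E\frac A{1+A}\Big)^{-1}\le\frac1{\E A}+\frac{\E A^2}{(\E A)^2}.
\end{equation}

\begin{lem}\label{concfix}
For large $\gamma$ there is a fixpoint of mean $\alpha\sim(h+L)/(\theta\gamma)$ such that, for each fixed $\vare>0$, eventually $\PP(X>(1+\vare)\alpha)\le\gamma^{-4}$.
\end{lem}

\begin{proof}
The set
\[
\mathcal K\defi\{\nu\in\mathcal M:\ \E X\ge\gamma^{-2},\ \E X^2\le\gamma^{-1/2}\E X\}
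\]
is convex and compact, and contains $\delta_{1/\gamma}$. Given $\nu\in\mathcal K$ of mean $\alpha$, choose $\gamma'>0$ such that the mean $\alpha'$ of $\nu'\defi T_{\be,h,\gamma'}\nu$ satisfies $\gamma'\alpha=\gamma\alpha'$. Since $\alpha'$ is positive, continuous and decreasing in $\gamma'$, there is exactly one such $\gamma'$, and $\nu\mapsto\nu'$ is continuous.

Let $A$ be as in \eqref{RSdef}, with $d$ of mean $\gamma'$. Put $\Lambda\defi\theta\gamma'\alpha=\theta\gamma\alpha'$. Then $\alpha'\le\E A=e^{h-\Lambda}$, so $\Lambda e^\Lambda\le e^{h+L}$. It follows that $\Lambda\le h+L$ and $\alpha'=O(L/\gamma)$. Using $(1-u)^k\le1-ku+k^2u^2/2$, we get for positive integers $k\le\gamma^{1/5}$
\begin{equation}\label{Amom}
\frac{\E A^k}{(\E A)^k}=\exp\big(\gamma'\,\E[(1-\theta X)^k-1+k\theta X]\big)\le\exp\Big(\frac{k^2\Lambda}{2\sqrt\gamma}\Big)\le2 .
\end{equation}
By \eqref{CS}, $\E A\sim\alpha'$. Hence $\Lambda e^\Lambda\sim\theta e^{h+L}$, and $\Lambda\sim h+L$. The second moment of $\nu'$ is at most $\E A^2=O((\alpha')^2)$. Thus $\nu'\in\mathcal K$.

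Schauder's theorem provides $\nu$ with $\nu'=\nu$. Then $\gamma'=\gamma$, so $\nu$ is a fixpoint of $T$. The tail bound follows from Markov's inequality and \eqref{Amom} with $k=\lfloor\gamma^{1/5}\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stability}-ii)]
Take the fixpoint of Lemma \ref{concfix}. It has $\gamma\E X^2\to0$, so \eqref{S1bound} gives (S1).

Since $c<c_\be$, there are $\vare>0$ and $\kappa<\kappa'<1$ with $(1+\vare)(1+c)\iota/(2\theta)<\kappa$. Put $x_0\defi(1+\vare)(1+c)L/(\theta\gamma)$. For large $\gamma$ we have $\PP(X>x_0)\le\gamma^{-4}$. By Lemma \ref{sparse}, an edge whose two messages are at most $x_0$ has strength at most $\kappa/\gamma$. In \eqref{zrec} take
\[
\lambda(x,z)\defi\begin{cases}\gamma/\kappa'&\text{if }x>x_0,\\ 4\kappa'/\gamma&\text{if }x\le x_0,\ z>\sqrt\gamma,\\ \kappa'/\gamma&\text{if }x\le x_0,\ z\le\sqrt\gamma.\end{cases}
\]

Let $X$ and $z_n$ be the message and the $n$-th iterate on a root-directed edge. Adding a subtree below that edge decreases $X$ and increases $z_n$. Harris' inequality therefore gives $\E[z_n^k;X>x_0]\le\gamma^{-4}\E z_n^k$ for $k=1,2$. The formulas for the mean and variance of a Poisson sum then yield
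\[
\E z_{n+1}\le1+\kappa'\E z_n+O(\gamma^{-1/2})\E z_n^2,\qquad\E z_{n+1}^2\le(\E z_{n+1})^2+O(\gamma^{-1})\E z_n^2,
\]
with constants depending only on $\kappa'$. Let $M\defi2/(1-\kappa')$. For large $\gamma$, induction gives $\E z_n\le M$ and $\E z_n^2\le2M^2$ for all $n$. So the weights are well defined.

It remains to check the conditions of Lemma \ref{edge}-ii) on each edge.
\begin{itemize}
\item If one of the two messages exceeds $x_0$, the ratio in \eqref{ratio} is at least one.
\item If neither does, but $z_{u\to v}$ or $z_{v\to u}$ exceeds $\sqrt\gamma$, the ratio is at least $4(\kappa/\gamma)^2$.
\item Otherwise $a_{uv},a_{vu}\le\gamma^{-1/2}$, and so $a_{uv}a_{vu}\ge(1-\gamma^{-1/2})^2(\kappa'/\gamma)^2\ge(\kappa/\gamma)^2$.
\end{itemize}
This proves (S2).
\end{proof}

\section{Asymptotical decoupling, and its breakdown}\label{secdec}

The bound \eqref{pairs} concerns typical configurations only. We first show that these carry the Gibbs measure, and then deduce the decoupling.

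\subsection{Local statistics}

Fix $\ell$. Let $N\Psi(G,\s)$ be either the number of occupied sites in a given class, or the number of edges of a given proper type which carry a given pair of spins. Assigning edges to their tails, we can write $N\Psi=\sum_i\psi_i$, where $\psi_i\in[0,\ell]$ depends only on the ball of radius $\ell+2$ around $i$ and the spins in it. Flipping one spin changes $N\Psi$ by at most $\ell$. Let $\psi_\star$ be the expectation of $\psi_o$ under the Markov chain on $\TT$, averaged over the tree, the directions and the messages.

\begin{lem}\label{local}
Let $\nu$ be any fixpoint, and suppose that $f_N\to\RS(\nu)$ along some sequence of $N$. Then $\E\langle|\Psi-\psi_\star|\rangle\to0$ along that sequence. In particular $\E\langle|N^{-1}|\s|-\E X|\rangle\to0$.
\end{lem}

\begin{proof}
By \eqref{upper}, $\vare_N\defi\int_0^1Q(t)\,dt\to0$. Fix $t_0<1$, put $\Psi_0\defi\Psi(G_{t_0},\cdot)$, and let $\eta\defi\pm(\vare_N^{1/2}+N^{-1/4})$. Below, $C$ denotes constants depending only on $\ell$ and the parameters of the model.

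{\it Step 1: a perturbation.} For $t\in[t_0,1]$, multiply the interpolating weights by $e^{\eta N\Psi_0}$, and mark the perturbed quantities by an index $\eta$. The new factor does not depend on the later edges or on the cavity factors, and the magnetizations stay bounded away from one. So \eqref{interp} holds for the perturbed system on $[t_0,1]$. The difference $U\defi\varphi_\eta-\varphi$ satisfies $|U|\le\ell|\eta|$ and $U'=Q-Q_\eta$. Hence $\int_{t_0}^1Q_\eta\le\vare_N+2\ell|\eta|$, and we can choose $t=t_N\in[t_0,1]$ with $Q_\eta(t)\to0$. By convexity in $\eta$,
\begin{equation}\label{Ubound}
\frac1N\E\log\langle e^{\eta N\Psi_0}\rangle=U(1)\le U(t)+\vare_N\le\eta\,\E\langle\Psi_0\rangle_{t,\eta}+\vare_N .
\end{equation}

{\it Step 2: a cavity.} We claim that
\begin{equation}\label{cavity}
\limsup_N\big|\E\langle\Psi_0\rangle_{t,\eta}-\psi_\star\big|\le C(1-t_0).
\end{equation}
By symmetry we may replace $\Psi_0$ by $\psi_1(G_{t_0},\cdot)$. Let $V$ be the set of vertices within distance $\ell+2$ of vertex $1$ in $G_t$. Outside an event of probability $C(1-t_0)+o(1)$, the set $V$ carries no cavity factor, and the edges of $G$ meeting $V$ all belong to $G_{t_0}$ and form a tree.

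Condition on this event, on $V$, and on a fixed shape of this tree. Let $\mathcal G'$ be the Gibbs measure on the complement of $V$, with its own edges and cavity factors, and with the perturbation computed in $G_{t_0}-V$. The outer endpoints $w_1,\dots,w_k$ of the edges leaving $V$ are uniform distinct sites, independent of $\mathcal G'$.

The two perturbations differ by at most $\ell|\eta|$ times the size of a ball of fixed radius. This tends to zero in probability, uniformly in $\s$. Thus, up to a factor $1+o(1)$, the full Gibbs measure is obtained from $\mathcal G'$ by attaching $V$. Considering the configurations which vanish on $V$, we see that $\mathcal G'$ has density at most $(1+o(1))(1+e^h)^{|V|}$ with respect to the marginal of the full measure outside $V$.

Since $Q_\eta(t)\to0$, it follows that $R_n\to q_n$ in probability under $\mathcal G'$ as well, for each $n$. Let $S_1,\dots,S_n\subset\{1,\dots,k\}$, and let $n_j$ be the number of these sets which contain $j$. Averaging over the $w_j$ produces a product of multi-overlaps, and so
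\[
\E\prod_{m\le n}\Big\langle\prod_{j\in S_m}\s_{w_j}\Big\rangle'\to\prod_{j\le k}q_{n_j},\qquad q_0\defi1 .
\]
By the method of moments, the marginal of $\mathcal G'$ on $w_1,\dots,w_k$ converges in law to $\bigotimes_j\Ber(X_j)$. In the limit, the edge from $i\in V$ to $w_j$ therefore acts as a factor $1-\theta X_j\s_i$. This is the description of the Markov chain on $\TT$ given after \eqref{rho}. Summing over the shapes proves \eqref{cavity}.

{\it Step 3: concentration.} Given $\delta>0$, choose $t_0$ with $C(1-t_0)\le\delta$. Adding an edge to $G$ changes $\log\langle e^{\eta N\Psi_0}\rangle$ by at most $C$ times the size of a neighborhood of that edge of fixed radius. By the Poincar\'e inequality, this logarithm has variance $O(N)=o(\eta^2N^2)$. Also $\vare_N=o(|\eta|)$. So \eqref{Ubound} and \eqref{cavity} give, with probability tending to one and for both signs of $\eta$,
\[
\big\langle e^{\eta N(\Psi_0-\psi_\star)}\big\rangle\le e^{2\delta|\eta|N}.
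\]
By Markov's inequality, $\E\,\mathcal G(|\Psi_0-\psi_\star|>3\delta)\to0$. Finally $\E\max_\s|\Psi-\Psi_0|\le C(1-t_0)$, because $\psi_i$ changes only if a late edge lies near $i$. Letting $\delta\to0$ proves the first assertion. Summing over the classes gives the second.
\end{proof}

\subsection{End of the proof of Proposition \ref{criterion}}

Let $\nu$ be stable. By Section \ref{secfree}, Lemma \ref{local} applies. Under the Gibbs measure, $\hat\mu_\ty$ thus concentrates at $\bar\mu_\ty$, and the occupied fraction of a class $K$ concentrates at $\E[p_o\mid o\in K]$. Hence $\E\,\mathcal G(\mathcal T)\to1$ as soon as $\ell$ is so large that $\E|p_o-\bar p_{\chi(o)}|<\vare$.

By \eqref{weights} and \eqref{conc}, each typical configuration has Gibbs weight at most $e^{-N(s-o(1))}$. Combining this with \eqref{pairs} and Markov's inequality, we obtain
\[
\lim_{\ell\to\infty}\limsup_{N\to\infty}\E\big\langle|R(\s^1,\s^2)|\big\rangle=0 .
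\]
As explained at the start of Section \ref{secfree}, this also holds on $\mathbf G_{N,\gamma/N}$. For nonempty $S\subset\{1,\dots,k\}$, symmetry among the sites gives
\[
\E\Big\langle\prod_{i\in S}(\s_i-\bar p_i)\Big\rangle^2=\E\big\langle R^{|S|}\big\rangle+O(1/N),
\]
which vanishes in the same limit. Every function on $\{0,1\}^k$ is a combination of a constant and these products, with bounded coefficients. So the marginal of $\mathcal G$ on $(\s_1,\dots,\s_k)$ is at vanishing expected distance from $\bigotimes_{i\le k}\Ber(\bar p_i)$.

As $N\to\infty$, the variables $\bar p_1,\dots,\bar p_k$ converge in law to independent copies of $\bar p_{\chi(o)}$. The law of $\bar p_{\chi(o)}$ tends to $\nu$ as $\ell\to\infty$. This proves Definition \ref{defRS}-ii). \hfill$\square$

\subsection{Proof of Theorem \ref{main2}-ii)}\label{secbreak}

We use the classical obstruction of negative entropy, taking care to cover all fixpoints. Suppose the claim fails. By \eqref{upper} there are then arbitrarily large $\gamma$, and fixpoints $\nu$ at $h=cL$, such that $f_N\to\RS(\nu)$ along a subsequence. Put
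\[
\alpha\defi\E X,\qquad q\defi\E X^2,\qquad\xi\defi\gamma\alpha/L .
\]
Below, $o(1)$ refers to $\gamma\to\infty$.

As in Lemma \ref{concfix}, $\alpha\le\E A=e^{h-\theta\gamma\alpha}$ gives $\theta\xi\le1+c$. By Lemma \ref{local}, the density $|\s|/N$ concentrates at $\alpha$. The mean density increases with $h$. Comparing with the fields $c'L$ for $c'<c_\be$, where Propositions \ref{criterion} and \ref{stability}-ii) apply, we get
\begin{equation}\label{xi}
1+c_\be-o(1)\le\theta\xi\le1+c .
\end{equation}
In particular $\HH(\alpha)\sim\alpha L$.

For $m\in(0,1]$ let $\theta_m\defi1-b^m$. Then $\E W(\s)^m=\exp(mh|\s|-\gamma\theta_m|\s|^2/(2N))$. We restrict $Z_N$ to densities close to $\alpha$, and use $(\sum W)^m\le\sum W^m$ and Markov's inequality. This gives
\[
\RS(\nu)\le h\alpha+\frac1m\Big(\HH(\alpha)-\frac\gamma2\theta_m\alpha^2\Big).
\]
On the other hand, \eqref{RSdef} gives $\RS(\nu)\ge\frac\gamma2(\theta\alpha^2+\frac12\theta^2q^2)$. Dividing by $\alpha L$, we find for fixed $m$
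\begin{equation}\label{entropy}
\frac{\theta\xi}2+\frac{\theta^2\xi}4\Big(\frac q\alpha\Big)^2\le c+\frac1m\Big(1-\frac{\theta_m\xi}2\Big)+o(1).
\end{equation}
For $m=1$, this and \eqref{xi} yield $\theta^2\xi(q/\alpha)^2\le4(c-c_\be)+o(1)$. Hence
\[
(\gamma\theta^2q/L)^2\le4(1+c)(c-c_\be)+o(1).
\]
By assumption the right side stays below a constant smaller than one. Therefore $\E A^2/(\E A)^2=e^{\gamma\theta^2q}=o(1/\alpha)$. By \eqref{CS}, $\alpha\sim\E A=e^{h-\theta\gamma\alpha}$, and so $\xi\to\xi_*\defi(1+c)/\theta$.

Put $F(m)\defi(1-\theta_m\xi_*/2)/m$. Letting $\gamma\to\infty$ in \eqref{entropy} gives $F(m)\ge\theta\xi_*/2-c=F(1)$ for all $m\in(0,1]$. Hence $F'(1)=\iota\xi_*/2-1\le0$. This means $c\le c_\be$, a contradiction. \hfill$\square$

\section{Appendix}

We prove the two entropy estimates. Fix a self-coupling of $\mu$, and let $r$ and $r'$ be the correlation coefficients of $(\s,\tau)$ and of $(\s',\tau')$. Let $\tilde\mu$ be any law with the same marginals as $\mu$ and with $\mu\ll\tilde\mu$, and let $\tilde\rho$ be its correlation coefficient. Writing $D$ for relative entropy, we have
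\begin{equation}\label{DV}
\Delta\le2D(\mu\|\tilde\mu)+\tilde\rho^2rr' .
\end{equation}
Indeed, the density of $\tilde\mu$ with respect to the product of its marginals is $k(\s,\s')=1+\tilde\rho\,\hat\s\hat\s'$, where the hats denote standardized spins. If $(\s,\tau)$ and $(\s',\tau')$ were independent, $k(\s,\s')k(\tau,\tau')$ would have mean $1+\tilde\rho^2rr'$. The variational formula for relative entropy thus gives
\[
I\big((\s,\tau);(\s',\tau')\big)\ge2\E_\mu\log k-\log(1+\tilde\rho^2rr').
\]
Since $\E_\mu\log k=I(\mu)-D(\mu\|\tilde\mu)$, this implies \eqref{DV}.

\begin{proof}[Proof of Lemma \ref{edge}]
i) The refined Pinsker inequality of Ordentlich and Weinberger \cite{OW} states that
\[
D\big(\Ber(q)\|\Ber(p)\big)\ge\frac{\log((1-p)/p)}{1-2p}(q-p)^2=\frac{J(p)}{2p(1-p)}(q-p)^2 .
\]
The conditional mean of $\tau$ given $\s$ is $p+r(\s-p)$. Averaging over $\s$ gives $I\ge J(p)r^2/2$, and likewise $I'\ge J(p')(r')^2/2$. Now apply \eqref{DV} with $\tilde\mu=\mu$.

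ii) The admissible pairs form a convex set which is closed under increasing either coordinate. By the inequality of arithmetic and geometric means, it contains all pairs with $aa'\ge\zeta^2$. Writing out the entropies shows that $\Delta=I+I'-I((\s,\s');(\tau,\tau'))$, so $\Delta\le\min(I,I')$. Hence the set also contains all pairs with $a+a'\ge1$.

Assume the second condition, and $a+a'<1$. The ratio is then smaller than one, so it is at least $4\zeta^2$. If $a,a'\le1/2$, this gives $aa'\ge\zeta^2$. If, say, $a>1/2$, then $1-a'>a$ gives $a'\ge4\zeta^2(1-a)$. The point $(a,4\zeta^2(1-a))$ is a convex combination of the admissible pairs $(1,0)$ and $(1/2,2\zeta^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sparse}]
All errors below are uniform in $x,y\le x_0$ and in the self-coupling. By \eqref{mu} and \eqref{rho}, the means satisfy $p,p'\le x_0$, and
\[
\mu(1,1)=(b+o(1))pp',\qquad\rho^2\le(1+o(1))pp' .
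\]
Put $l\defi\log(1/p)$ and $l'\defi\log(1/p')$. Since $p/l$ increases with $p$, it suffices to show
\begin{equation}\label{goal}
\Delta\le(1+o(1))\,\iota\sqrt{\frac{pp'}{ll'}}\sqrt{II'} .
\end{equation}

Let $\phi(u)\defi u\log u-u+1$, so that $\phi(b)=\iota$, and let $r_0\defi\iota^2\le1$. Relative entropy can be written as $D(P\|P')=\sum P'\phi(P/P')$, with nonnegative terms. Keeping only the term $\s=\tau=1$ gives
\[
I\ge p^2\phi\big(1+r(1-p)/p\big).
\]
For $r\ge r_0$ this is at least $(1-o(1))rpl$. The function $\phi(1+u)/u^2=\int_0^1\frac{1-t}{1+tu}dt$ is decreasing. Hence, for all $r$,
\begin{equation}\label{Ilow}
I\ge(1-o(1))\,\frac{pl\,r^2}{\max(r,r_0)},
\end{equation}
and similarly for $I'$. If $\min(r,r')\le r_0$, then \eqref{goal} follows from \eqref{Ilow} and from \eqref{DV} with $\tilde\mu=\mu$.

Suppose now that $r,r'>r_0$, which forces $b>0$. Let $z\defi rr'$, and choose $w\in[b,\sqrt b]$ with $zw^2+(1-z)w=b$. Let $\tilde\mu$ have the marginals of $\mu$ and $\tilde\mu(1,1)=wpp'$. Then $\tilde\rho^2=((1-w)^2+o(1))pp'$. Moreover $D(\mu\|\tilde\mu)=(w\phi(b/w)+o(1))pp'$, because $\phi(u)\le(u-1)^2$ shows that the other three cells contribute $o(pp')$. By \eqref{DV},
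\begin{align*}
\frac\Delta{pp'}&\le2w\phi(b/w)+z(1-w)^2+o(1)\\
&=2\iota-z\phi(w^2)-2(1-z)\phi(w)+o(1),
\end{align*}
where the equality uses the equation defining $w$.

The function $\sqrt\phi$ is convex on $[0,1]$. Indeed, $\sqrt{\phi(1-u)}$ is the $\ell^2$-norm of the nonnegative convex functions $u^{n/2}/\sqrt{n(n-1)}$, $n\ge2$. By convexity and the Cauchy--Schwarz inequality,
\[
\iota\le\Big(z\sqrt{\phi(w^2)}+(1-z)\sqrt{\phi(w)}\Big)^2\le\frac{1+z}2\big(z\phi(w^2)+2(1-z)\phi(w)\big).
\]
Since $z\ge r_0^2$, it follows that
\[
\frac{\Delta}{pp'}\le\frac{2z}{1+z}\,\iota+o(1)\le(1+o(1))\,\iota\sqrt z .
\]
By \eqref{Ilow}, $\sqrt{II'}\ge(1-o(1))\sqrt{z\,pp'll'}$. This proves \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} D. Aldous and A. Bandyopadhyay, {\it A survey of max-type recursive distributional equations}, Ann. Appl. Probab. 15 (2005).

\bibitem{BBS} \'A. Backhausz, C. Bordenave and B. Szegedy, {\it Typicality and entropy of processes on infinite trees}, arXiv:2102.02653.

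\bibitem{BG} A. Bandyopadhyay and D. Gamarnik, {\it Counting without sampling: asymptotics of the log-partition function for certain statistical physics models}, Random Structures Algorithms 33 (2008).

\bibitem{BC} V. Bapst and A. Coja-Oghlan, {\it Harnessing the Bethe free energy}, arXiv:1504.03975.

\bibitem{BKZZ} J. Barbier, F. Krzakala, L. Zdeborov\'a and P. Zhang, {\it The hard-core model on random graphs revisited}, arXiv:1306.4121.

\bibitem{BST} N. Bhatnagar, A. Sly and P. Tetali, {\it Decay of correlations for the hardcore model on the $d$-regular random graph}, Electron. J. Probab. 21 (2016).

\bibitem{BCS} R. Biswas, W.-K. Chen and A. Sen, {\it On the replica symmetric solution in general diluted spin glasses}, arXiv:2410.15599.

\bibitem{BoCa} C. Bordenave and P. Caputo, {\it Large deviations of empirical neighborhood distribution in sparse random graphs}, arXiv:1308.5725.

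\bibitem{CWZ} Z. Chen, C. Wang and X. Zhang, {\it Zero-freeness for random regular graphs up to the replica symmetry breaking threshold}, arXiv:2610.40510.

\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, {\it Information-theoretic thresholds from the cavity method}, Adv. Math. 333 (2018).

\bibitem{DMS} A. Dembo, A. Montanari and N. Sun, {\it Factor models on locally tree-like graphs}, Ann. Probab. 41 (2013).

\bibitem{FL} S. Franz and M. Leone, {\it Replica bounds for optimization problems and diluted spin systems}, J. Stat. Phys. 111 (2003).

\bibitem{Fri} A. Frieze, {\it On the independence number of random graphs}, Discrete Math. 81 (1990).

\bibitem{KS} N. Kistler and M. A. Schmidt, {\it On the replica symmetry phase of the independent set problem}, arXiv preprint (2015).

\bibitem{LP} G. Last and M. Penrose, {\it Lectures on the Poisson Process}, Cambridge University Press (2017).

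\bibitem{OAI} OpenAI, {\it The M\'ezard--Parisi formula for diluted spin glasses}, preprint (2026), github.com/openai/math.

\bibitem{OW} E. Ordentlich and M. Weinberger, {\it A distribution dependent refinement of Pinsker's inequality}, IEEE Trans. Inform. Theory 51 (2005).

\bibitem{Pan} D. Panchenko, {\it The M\'ezard--Parisi formula}, arXiv:2610.39545.

\bibitem{PT} D. Panchenko and M. Talagrand, {\it Bounds for diluted mean-fields spin glass models}, Probab. Theory Related Fields 130 (2004).

\bibitem{Sch} L. Schiller, {\it Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core}, arXiv:2611.12444.

\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v{S}tefankovi\v{c} and Y. Yin, {\it Spatial mixing and the connective constant: optimal bounds}, Probab. Theory Related Fields 168 (2017).

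\bibitem{Tal} M. Talagrand, {\it Mean Field Models for Spin Glasses, Volume I}, Springer (2011).

\end{thebibliography}

\end{document}
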